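\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\multiset}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\term}[1]{\textit{\textbf{#1}}}
\newcommand{\EP}{\mathcal{P}}

\title{Hiding One Edge from Truncated Spectral Positional Encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph transformers often receive a graph through the projections onto its first $k$ Laplacian eigenspaces. Flora, Black, Wong, and Nayyeri proved that this positional encoding can fail to separate two $n$-vertex graphs that the 1-WL test separates, even for $k\in\Omega(n)$. Their proof combines the spectra of three graph families with the eigendecomposition of a Cartesian product, and it reaches $k=n/10$. In this work, we give a shorter proof that needs no product and no spectral formula: join two vertices to every vertex of a path, and either include or omit the edge between them. The proof reaches $k=n-2$ for every $n\geq 9$. Separately, we show that $n-2$ is optimal.
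\end{abstract}

\section{Introduction}

The Weisfeiler-Leman (1-WL) test is the usual baseline for the expressive power of graph neural networks, since it separates exactly the graphs that message-passing networks can separate~\citep{xu2019,morris2019}. A graph transformer has no message passing, and whether it meets this baseline depends on its positional encoding (PE). The projections onto all eigenspaces of the Laplacian are enough. The corresponding test, called EP-WL, is stronger than 1-WL~\citep{zhang2024}.

Storing every projection is expensive, so it is common to keep only the first $k$. This gives the $k$-EP-WL test. The main theorem of \citet[Theorem 4.1]{flora2026} says that truncation loses the guarantee: for some $k\in\Omega(n)$, there are $n$-vertex graphs that 1-WL separates and $k$-EP-WL does not.

Their examples are the Cartesian products $P_r\times K_{10}$ and $P_r\times K_{5,5}$, where $P_r$ is a path and $n=10r$. The analysis quotes four results: the eigenpairs of a product, and the spectra of paths, complete graphs, and complete bipartite graphs. It then matches the first $r$ eigenvectors of the two products.

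\subsection{Our Contributions}

Our main contribution is a simpler proof of this theorem (Theorem~\ref{thm:main}, proved in Appendix~\ref{apx:main}). Our two graphs differ in one edge, whose endpoints have the same neighbors. Such an edge moves a single eigenvalue, and we make that eigenvalue large. None of the four quoted results is needed, and no eigenvalue of the path is computed. The proof uses only basic facts about symmetric matrices.

The simpler example is also stronger, as it raises $k$ from $n/10$ to $n-2$. We add two complements, on which the main proof does not depend. First, $n-2$ cannot be improved (Theorem~\ref{thm:optimal}). Second, the same construction reaches $n-8$ on graphs of bounded degree (Theorem~\ref{thm:bounded}).

\section{Related Work}

\paragraph{Expressivity of Spectral Encodings}
\citet{lim2023} used eigenspace projections to remove the sign and basis choices in eigenvector PEs. \citet{zhang2024} introduced EP-WL, building on the GD-WL test of \citet{zhang2023}. The closest work to ours is that of \citet{flora2026}, which contains the only earlier proof of the theorem that we know. We keep their plan: two graphs have different degrees but identical low eigenspaces, and a path supplies many distinct low eigenvalues. We change the mechanism that makes the eigenspaces agree.

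\paragraph{Edges That Preserve Eigenvectors}
This mechanism is classical. The edge principle of \citet{merris1998} says that an eigenpair survives the addition of an edge whose endpoints have equal entries in the eigenvector. The same paper treats eigenvectors of joins, and our extension of path eigenvectors by zero is a special case. \citet{so1999} showed that an edge between two vertices with the same neighbors raises one eigenvalue by $2$ and fixes the rest. See \citet{bueno2026} for general edge updates, and \citet{babecki2023} for weighted subgraphs that preserve the first $k$ eigenpairs. It is also a textbook fact that the eigenvalues of a path are simple. What is new here is the use of these facts for truncated PEs, and we prove each one where we need it.

\section{Background}

Graphs are simple, undirected, and unweighted. The \term{Laplacian} of a graph $G=(V,E)$ is $L_G=D-A$, where $D$ is the diagonal matrix of degrees and $A$ is the adjacency matrix. It is symmetric and positive semidefinite, and its kernel contains the all-ones vector. We write $1_v$ for the indicator vector of a vertex $v$ and $\multiset{\cdot}$ for a multiset.

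\paragraph{Positional Encodings}
Let $\lambda_1<\dots<\lambda_l$ be the distinct eigenvalues of $L_G$, and let $\Pi_i$ be the orthogonal projection onto the eigenspace of $\lambda_i$. The \term{truncated eigenspace projection encoding} is
\[
\EP^k_G(u,v)=\{(\lambda_i,\Pi_i(u,v)) : 1\leq i\leq \min(k,l)\}.
\]
Note that $k$ counts distinct eigenvalues, so one shared eigenspace of large dimension would not prove the theorem.

\paragraph{WL Tests}
Both of the following tests start by giving every vertex the same color. The \term{1-WL test} updates colors by
\[
\chi^{(t+1)}(v)=\bigl(\chi^{(t)}(v),\multiset{\chi^{(t)}(u): uv\in E}\bigr),
\]
so its first iteration records the degrees. Given an encoding $\psi$ of pairs of vertices, the \term{$\psi$-WL test} updates colors by
\[
\chi_\psi^{(t+1)}(v)=\multiset{(\chi_\psi^{(t)}(u),\psi(u,v)) : u\in V}.
\]
A test \term{distinguishes} two graphs if their multisets of colors differ at some iteration. The \term{$k$-EP-WL test} is the case $\psi=\EP^k$, and the \term{$k$-Walk-WL test} is the case $\psi(u,v)=(A(u,v),\dots,A^k(u,v))$.

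\section{Truncated Positional Encodings}

In this section, we state our results and discuss their consequences. Complete proofs are in the appendices.

\subsection{Eigenspace Projections}

Adding an edge $ab$ changes the Laplacian only in the direction $1_a-1_b$. If $a$ and $b$ have the same $d$ neighbors, this direction is already an eigenvector, with eigenvalue $d$. The edge therefore has no effect on the eigenspaces below $d$. When the common neighbors form a path on $n-2\geq7$ vertices, there are $n-2$ such eigenspaces.

\begin{restatable}{theorem}{mainthm}
\label{thm:main}
For every $n\geq 9$, there are connected $n$-vertex graphs $G$ and $H$ that 1-WL distinguishes in one iteration, but that $k$-EP-WL does not distinguish for any $k\leq n-2$.
\end{restatable}

This contains Theorem 4.1 of \citet{flora2026}. The proof, in Appendix~\ref{apx:main}, shows that $\EP^k_G$ and $\EP^k_H$ are the same function. The conclusion thus applies to any architecture whose only input is this encoding.

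One more eigenspace restores the comparison with 1-WL.

\begin{restatable}{theorem}{optimalthm}
\label{thm:optimal}
Let $n\geq2$ and $k\geq n-1$. If 1-WL distinguishes two $n$-vertex graphs, then so does $k$-EP-WL.
\end{restatable}

The omitted projection is determined by the others, so the issue is the omitted eigenvalue. In Appendix~\ref{apx:optimal}, we control it using the fact that the graphs are unweighted.

The examples of \citet{flora2026} have bounded degree, although their theorem does not require it. Ours can be given this property by joining $a$ and $b$ to only seven vertices of the path; see Appendix~\ref{apx:bounded}.

\begin{restatable}{theorem}{boundedthm}
\label{thm:bounded}
For every $n\geq 9$, there are connected $n$-vertex graphs of maximum degree at most $8$ that 1-WL distinguishes in one iteration, but that $k$-EP-WL does not distinguish for any $k\leq n-8$.
\end{restatable}

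\subsection{Walk Encodings}

The first iteration of 1-Walk-WL counts the ones in each column of $A$, so it also records the degrees. Theorem~\ref{thm:main} therefore separates spectral encodings from walk encodings.

\begin{corollary}
For every $n\geq9$, there are connected $n$-vertex graphs that 1-Walk-WL distinguishes and $(n-2)$-EP-WL does not.
\end{corollary}

A separation in the opposite direction is given by \citet[Theorem 4.2]{flora2026}, who compare one cycle with two cycles of half the length. That argument is independent of the theorem considered here.

\section{Conclusion}

A single edge is enough to show that truncated eigenspace projections can miss what message passing sees. This gives a short proof of the theorem of \citet{flora2026} with the optimal value of $k$. For $n\geq 9$, the $k$-EP-WL test is at least as strong as 1-WL on $n$-vertex graphs if and only if $k\geq n-1$.

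\appendix

\section{Truncated EP-WL Can Miss an Edge}
\label{apx:main}

\subsection{Proof of Theorem~\ref{thm:main}}

\mainthm*

\begin{proof}
Let $m=n-2\geq 7$, and let $P$ be the path on the vertices $1,\dots,m$. Form $G$ by adding two nonadjacent vertices $a$ and $b$, each joined to every vertex of $P$. Form $H$ from $G$ by adding the edge $ab$. Both graphs are connected. Their degree sums differ, so one iteration of 1-WL distinguishes them.

First, we show that \emph{$L_G$ and $L_H$ have the same eigenvalues and eigenspaces below $m$}. Let $z=1_a-1_b$. Since $a$ and $b$ have the same $m$ neighbors in $G$,
\[
L_Gz=mz,\qquad L_H=L_G+zz^T,\qquad L_Hz=(m+2)z.
\]
If $x$ is an eigenvector of either matrix with eigenvalue less than $m$, then $x$ is orthogonal to the eigenvector $z$. Hence $L_Gx=L_Hx$, which proves the claim.

Next, we show that \emph{$L_G$ has at least $m$ distinct eigenvalues below $m$}. For $i<m$, row $i$ of the equation $L_Px=\mu x$ determines $x(i+1)$ from the earlier entries, so $x(1)$ determines $x$. Thus $L_P$ has $m$ distinct eigenvalues, of which $m-1$ are positive. They are at most $4$, because the absolute values in each row of $L_P$ sum to at most $4$. An eigenvector $x$ with $\mu>0$ is orthogonal to the all-ones vector, so extending it by zero on $a$ and $b$ gives
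\[
L_G\begin{pmatrix}x\\0\\0\end{pmatrix}
=\begin{pmatrix}L_Px+2x\\-\sum_i x(i)\\-\sum_i x(i)\end{pmatrix}
=(\mu+2)\begin{pmatrix}x\\0\\0\end{pmatrix}.
\]
These $m-1$ values $\mu+2$, together with $0$, are distinct eigenvalues of $L_G$, and all are at most $6<m$.

The two claims give $\EP^k_G=\EP^k_H$ for every $k\leq m$. The $k$-EP-WL colors depend only on this function, so they agree in $G$ and $H$ at every iteration.
\end{proof}

\section{All but One Eigenspace Is Enough}
\label{apx:optimal}

In this section, we prove that the range of $k$ in Theorem~\ref{thm:main} is optimal. We write $c_t$ for the $k$-EP-WL coloring at iteration $t$.

\subsection{Preliminaries}

The color $c_{t+1}(v)$ does not mark which of its elements comes from $v$ itself. The following lemma recovers that element.

\begin{lemma}
\label{lem:self}
For every $t\geq0$, the color $c_{t+1}(v)$ determines $c_t(v)$, $\EP^k(v,v)$, and
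\[
\multiset{(c_t(u),\EP^k(u,v)) : u\neq v}
\]
by a rule that does not depend on the graph.
\end{lemma}

\begin{proof}
The color $c_0(v)$ is constant. For $t\geq1$, induction lets us replace each $c_t(u)$ inside $c_{t+1}(v)$ by $c_{t-1}(u)$, and the result is $c_t(v)$. Next, $\Pi_i$ is an orthogonal projection, so $\Pi_i(v,v)=\sum_u\Pi_i(u,v)^2$. This gives $\EP^k(v,v)$. Finally, delete one copy of $(c_t(v),\EP^k(v,v))$ from $c_{t+1}(v)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:optimal}}

\optimalthm*

\begin{proof}
Suppose that $k$-EP-WL does not distinguish $G$ and $H$. By Lemma~\ref{lem:self} with $t=0$, their encodings take the same multiset of values on the diagonal, and the same multiset of values off the diagonal. In particular, they list the same eigenvalues $\lambda_1,\dots,\lambda_r$. In each graph, let $\theta$ be the largest Laplacian eigenvalue, and let
\[
S=\sum_{i=1}^r\lambda_i\Pi_i,\qquad R=I-\sum_{i=1}^r\Pi_i.
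\]
As $k\geq n-1$, either $R=0$, or $R$ has rank one and projects onto the eigenspace of $\theta$. In both cases,
\begin{equation}
\label{eq:split}
L=S+\theta R.
\end{equation}
For $u\neq v$, the entries $S(u,v)$ and $R(u,v)$ are determined by $\EP^k(u,v)$.

First, we show that $\theta_G=\theta_H$. The diagonal values of the encoding determine the trace of $R$, so $R_G$ and $R_H$ have the same rank. If this rank is zero, then $\theta_G=\lambda_r=\theta_H$. Otherwise, assume by symmetry that $\theta_G\leq\theta_H$, and write $R_G=yy^T$ for a unit eigenvector $y$ of $\theta_G$. Since $\theta_G>\lambda_1=0$, the maximum degree $\Delta$ of $G$ is positive. The indicator vector of a vertex of degree $\Delta$ has Rayleigh quotient $\Delta$ and is not an eigenvector, so $\theta_G>\Delta$. (This is a weak form of a bound of \citet{grone1994}.) Hence
\[
\Delta<\theta_G=y^TL_Gy\leq\Delta-2\sum_{uv\in E_G}y(u)y(v),
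\]
and some edge $uv$ of $G$ has $y(u)y(v)<0$. Choose $u'\neq v'$ in $H$ with $\EP^k_H(u',v')=\EP^k_G(u,v)$. By \eqref{eq:split} and $L_G(u,v)=-1$,
\[
-1\leq L_H(u',v')=-1+(\theta_H-\theta_G)\,y(u)y(v).
\]
This forces $\theta_H=\theta_G$.

Now \eqref{eq:split} gives a single rule, valid in both graphs, that decides from $\EP^k(u,v)$ whether distinct vertices $u$ and $v$ are adjacent. The rest is the usual simulation of 1-WL, as for the complete encoding~\citep{zhang2024}. By Lemma~\ref{lem:self}, $c_{t+1}(v)$ determines both $c_t(v)$ and $\multiset{c_t(u):uv\in E}$. By induction on $t$, the color $c_t(v)$ determines $\chi^{(t)}(v)$, by the same rule in both graphs. The multisets of $c_t$-colors agree for all $t$, so 1-WL does not distinguish $G$ and $H$.
\end{proof}

\section{Large Degrees Are Not Needed}
\label{apx:bounded}

\subsection{Proof of Theorem~\ref{thm:bounded}}

\boundedthm*

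\begin{proof}
Repeat the construction of Appendix~\ref{apx:main}, but join $a$ and $b$ only to the path vertices $m-6,\dots,m$. Both graphs are connected and have maximum degree at most $8$, and their degree sums differ. Now $L_Gz=7z$ and $L_Hz=9z$, so the eigenvalues and eigenspaces below $7$ agree as before. It remains to find $n-8$ distinct eigenvalues of $L_G$ below $7$.

First, we apply the standard argument relating diameter to distinct eigenvalues. Let $s$ be the first vertex of the path. The last vertex of the path is at distance $m-5$ from $s$ in $G$. For $0\leq j\leq m-5$, the vector $L_G^j1_s$ is nonzero at distance $j$ from $s$ and zero at larger distances. These vectors are therefore linearly independent. The minimal polynomial of $L_G$ thus has degree at least $m-4=n-6$, so $L_G$ has at least $n-6$ distinct eigenvalues.

Next, every vector $x$ that vanishes on $a$ and $b$ satisfies $x^TL_Gx\leq(4+2)\|x\|^2$, where the two terms come from the path edges and the remaining edges. These vectors form a subspace of codimension two, so at most two eigenvalues exceed $6$. This leaves at least $n-8$ distinct eigenvalues below $7$.
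\end{proof}

\end{document}
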